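# Regret Exponents That Depend on the Fairness Window in Restless Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Restless multi-armed bandits (RMAB) are used to schedule scarce interventions for people whose condition is seen only when they are contacted. Li and Varakantham (2022) require every arm to be activated $\eta$ times in every window of $L$ steps, and propose learning methods for two-state arms without regret bounds. We determine how well any learner can do when the rewards of passive arms count but are not observed.

Let $G=\lfloor L/\eta\rfloor\ge3$. Assume a little spare budget and transition probabilities in $[0.1,0.9]$. Suppose the passive matrices are known and share a second eigenvalue $\Delta\in(0,1/4]$, and the unknown active matrices have second eigenvalues in $[0,\Delta]$. For horizons $T\ge\Delta^{-2}$, the minimax regret is then
$$\min\{\Delta^{1/3}T^{2/3},\ \Delta^{-(G-1)}\sqrt T\},$$
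up to a factor $\log T$ and additive and multiplicative constants independent of $T$ and $\Delta$. The worst case over $\Delta$ has exponent $(4G-3)/(6G-4)$, which takes the values $9/14,\,13/20,\,17/26,\dots$ as the window grows. If the passive matrices are also unknown, the minimax regret is $\Theta(T^{2/3})$ for every such window. The upper bounds use exact planning and never violate fairness.

## 1 Introduction

A health worker can call only a few patients each day. A call improves a patient's chance of taking medication, and it is also the only way to find out whether the patient is doing so. Mate et al. (2020) model this as an RMAB (Whittle, 1988) with two hidden states per arm. Maximizing reward can leave many patients without a single call, so fairness constraints have been added to the model (Li and Varakantham, 2022; Herlihy et al., 2023).

Li and Varakantham impose a minimum number of activations in every time window. For unknown dynamics they propose a Thompson sampling method, FaWT-U, and a Q-learning method, FaWT-Q. They give no rate for either. We ask what rate is possible.

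Earlier work suggests regret of order $\sqrt T$. Ortner et al. (2012) obtain it for restless bandits that pay the reward of the observed arm. Jung and Tewari (2019) obtain it for episodic Thompson sampling. Wang et al. (2024) obtain it for fully observed arms with long-run fairness constraints. Hosseini et al. (2026) obtain it for linear bandits with exact sliding-window constraints, assuming that feasible histories communicate. In all of these settings the learner sees the reward it earns. In the health model, reward also accrues unseen between calls.

Learning with unseen rewards is the subject of partial monitoring. There, having to pay for information forces regret $T^{2/3}$ (Cesa-Bianchi et al., 2006), and finite games have exponent $0$, $1/2$, $2/3$ or $1$ (Bartók et al., 2014). Lattimore (2022) constructs games with infinitely many outcomes that realize any exponent in $[1/2,1]$. Our lower bounds use the trade-off between information and its cost from this literature.

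The additional ingredient here is the fairness window. Forced activations supply free samples, as they do in fair stochastic bandits (Patil et al., 2020). However, the effect of an intervention may have faded for $G$ steps before such a sample is taken. The balance between weak free samples and strong costly ones sets the exponent.

**Contributions:** To our knowledge, these are the first minimax regret rates for the model of Li and Varakantham. They hold under the assumptions of Section 2.

- For known passive dynamics with a common second eigenvalue that activation does not increase, we prove a lower bound and match it up to a logarithm. The worst-case exponent is $(4G-3)/(6G-4)$.
- In the same class with the eigenvalue fixed, fairness makes learning polynomially faster. Regret against the best fair policy is $O(\sqrt T)$, while the unconstrained problem has regret $\Omega(T^{2/3}/\log^4T)$.
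- For unknown passive dynamics, the minimax regret is $\Theta(T^{2/3})$. Thus no refinement of FaWT-U can attain $\sqrt T$.

## 2 Problem Description

There are $N$ arms with states $s^i_t\in\{0,1\}$. At each step $t=1,\dots,T$, the learner activates a set $A_t$ of exactly $k$ arms, where $1\le k<N$, and observes their current states. The arms then move independently. Arm $i$ moves from state $s$ to state 1 with probability $P^{i,a}_{s,1}$ if active and $P^{i,p}_{s,1}$ if passive. To fix the initial condition, all arms are activated and seen in state 0 at time 0, outside the budget.

The reward is $\sum_{t=1}^T\sum_i s^i_t$, without discounting. **The states of activated arms are the only feedback.** This is the feedback used by FaWT-U. It covers FaWT-Q whenever the rewards in its updates are computed from these observations.

The second eigenvalues of the two matrices are
$$\Delta_i=P^{i,p}_{1,1}-P^{i,p}_{0,1},\qquad \Delta_i'=P^{i,a}_{1,1}-P^{i,a}_{0,1}.$$
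We call them the *passive* and *active memory*. Put $w_i=P^{i,p}_{0,1}/(1-\Delta_i)$ and $u^i_s=P^{i,a}_{s,1}-w_i$. An arm has *age* $l$ if it was last activated $l$ steps ago. If state $s$ was seen then, the probability that it is now in state 1 is
$$\omega^i_s(l)=w_i+u^i_s\,\Delta_i^{\,l-1}.\tag{1}$$

A policy is *fair* if, with probability one, it activates each arm at least $\eta\ge1$ times in every $L$ consecutive steps of $\{1,\dots,T\}$. Throughout, $T\ge L$ and $kL>\eta N$. (If $kL=\eta N$, every fair schedule repeats its first window forever.) Let $G=\lfloor L/\eta\rfloor$. The lower bounds assume
$$G\ge3\quad\text{and}\quad kL\ge\eta(N-1)+\lceil L/(G-1)\rceil.\tag{2}$$
When $G\ge2\eta$, the second condition is just $kL>\eta N$. In particular, (2) holds for $N=100$, $k=10$, $\eta=2$ and $L\in\{30,50\}$, settings used by Li and Varakantham.

The *regret* of a learner is the largest expected reward of a fair policy that knows the matrices and has the same feedback, minus the learner's expected reward. For a class $\mathcal C$ of instances, $R_T(\mathcal C)$ is the smallest worst-case regret of a fair learner. We study two classes.

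- $\mathcal U$ contains all instances with transition probabilities in $[0.1,0.9]$. The learner knows none of the matrices.
- $\mathcal K_\Delta$ contains the instances of $\mathcal U$ with $\Delta_i=\Delta$, $\ 0\le\Delta'_i\le\Delta$ and $P^{i,a}_{s,1}\ge P^{i,p}_{s,1}$ for all $i,s$. The learner knows the passive matrices.

The second class models a new intervention in a population whose untreated behavior is on record. For nonnegative memories, the restriction $\Delta_i'\le\Delta_i$ is implied by the second condition in Theorem 1 of Li and Varakantham.

The letters $c,C$ and the notation $O(\cdot)$ in the proofs involve only absolute constants. The letter $K$ denotes a positive quantity depending only on $(N,k,L,\eta)$. Their values may change from line to line.

## 3 Background: Planning with Calendars

A *calendar* is an $N\times L$ zero-one matrix with column sums $k$ and row sums at least $\eta$. The last $L$ actions of a fair policy form a calendar.

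After step $t\ge L$, let $X_t$ consist of this calendar and the last observed state of each arm. The calendar determines the ages, which are at most $L-\eta+1$. An action is allowed if it yields a calendar again. Repeating the action of $L$ steps ago is always allowed.

This defines a finite Markov decision process whose reward $r(X_{t-1})$ at step $t$ is the sum of the beliefs (1). Let $V_n(x)$ be its optimal $n$-step value. To *plan* is to compute an optimal policy for this process under estimated matrices. The state combines the representations of Ortner et al. (2012) and Hosseini et al. (2026). The reachability that the latter assume can be proved here.

**Lemma 1.** *From any calendar, any other can be reached by $3kL^2$ allowed actions.*

We call this *steering*. The proof is in Appendix C.

## 4 Learning in Fair RMAB

### 4.1 Known Passive Matrices

Define
$$B=\min\{\Delta^{1/3}T^{2/3},\ \Delta^{-(G-1)}\sqrt T\}.$$

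**Theorem 1.** *Assume (2), $0<\Delta\le1/4$ and $T\ge\Delta^{-2}$. There are three instances in $\mathcal K_\Delta$, differing only in the parameter $P^{1,a}_{1,1}$, such that every learner, fair or not, has regret at least $cB/G^4-CN$ on one of them.*

*Proof Sketch.* Every arm except the first earns a fixed amount per activation. We tune that amount so that, after arm 1 is seen in state 0, waiting $G-1$ steps and waiting $G$ steps are equally good. After state 1, waiting $G$ steps is strictly best.

Changing $P^{1,a}_{1,1}$ by $\pm\varepsilon$ breaks the tie at state 0, but the change is visible only after state 1. A sample at age $G$ is free and carries information of order $\varepsilon^2\Delta^{2(G-1)}$. Earlier samples carry at most order $\varepsilon^2/\Delta$ per unit of regret. The full proof is in Appendices A and B. ∎

Two learners match the two terms of $B$. The first replans at doubling times and relies on the samples that fairness forces. The second, Algorithm 1, buys samples by activating arms twice in a row.

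To describe it, let $\mathcal N$ be the set of integer vectors $\nu$ with $\eta\le\nu_i\le L$ and $\sum_i\nu_i=kL$. Each $\nu\in\mathcal N$ has a *wrap-around calendar* (McNaughton, 1959): list the arms in order, repeating arm $i$ exactly $\nu_i$ times, and put the $j$th entry in column $j \bmod L$. When this calendar is repeated, every arm with $\nu_i\ge2$ is activated twice in a row. Define
$$f(\nu)=\sum_i\left(w_i+u^i_0\,\nu_i/L\right),$$
and let $\hat f$ be the same expression with estimates of the $u^i_0$. The algorithm applies successive elimination (Even-Dar et al., 2006) to $f$.

> **Algorithm 1: Fair elimination, then planning**
>
> **Input:** passive matrices, memory bound $\Lambda$, accuracy $\kappa\in(0,1]$.
>
> 1. Play any calendar once. Set $\mathcal N_0=\mathcal N$ and $\gamma_j=2k\,2^{-j}$. Let $j^*$ be the first $j$ with $\gamma_j\le\Lambda$.
> 2. For $j=0,\dots,j^*$:
>    - For each arm $i$ with $\nu_i\ge2$ for some $\nu\in\mathcal N_j$, steer to the wrap-around calendar of one such $\nu$. Repeat it to collect $m_j=\lceil Ck^2\log T/(\kappa\gamma_j)^2\rceil$ disjoint pairs of consecutive activations of $i$. Re-estimate $P^{i,a}$ from these pairs, clipping to $[0.1,0.9]$.
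>    - Set $\mathcal N_{j+1}=\{\nu\in\mathcal N_j:\hat f(\nu)\ge\max_{\mathcal N_j}\hat f-\gamma_j/4\}$.
> 3. Plan for the remaining steps with the latest estimates, and follow the plan.

**Theorem 2.** *Suppose the passive matrices of an instance in $\mathcal U$ are known.*

1. *If $|\Delta_i|\ge\Delta>0$ for all $i$, there is a fair learner with regret at most $K\Delta^{-(G-1)}\sqrt T$.*
2. *If $T^{-1/2}\le\Lambda\le1$ and $|\Delta_i|,|\Delta_i'|\le\Lambda$ for all $i$, then Algorithm 1 with a suitable $\kappa$ is fair and has regret at most $K\Lambda^{1/3}T^{2/3}\log T$.*

*For fixed $\eta$, both constants are polynomial in $N$ and $L$.*

*Proof Sketch.* Any $\eta$ successive gaps between activations of an arm include one of length at most $G$. This gives part 1. For part 2, the reward per step is within $K\Lambda$ of $f$ on average. Arms that good policies activate often are therefore cheap to explore, and errors on the other arms have little effect on the plan. See Appendix D. ∎

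**Corollary 1.** *Assume (2), and let $\alpha=(4G-3)/(6G-4)$. For $T\ge K$,*
$$T^{\alpha}/K\ \le\ \sup_{0<\Delta\le1/4}R_T(\mathcal K_\Delta)\ \le\ KT^{\alpha}\log T.$$

*Proof.* At $\Delta_*=T^{-1/(6G-4)}$, both terms of $B$ equal $T^\alpha$. Theorem 1 with $\Delta=\Delta_*$ gives the lower bound. For the upper bound, use part 1 of Theorem 2 if $\Delta\ge\Delta_*$, and part 2 with $\Lambda=\Delta_*$ otherwise. ∎

The worst $\Delta$ depends on $T$. For fixed $\Delta$, the square-root term of $B$ takes over only at $T=\Delta^{-(6G-4)}$. With $\Delta=1/4$, $L=30$ and $\eta=2$, this horizon is $4^{86}$. Without fairness, the transition never happens.

**Corollary 2.** *Remove the fairness constraint from both the learner and the benchmark. For $0<\Delta\le1/4$ and $T\ge\Delta^{-2}$, the minimax regret over $\mathcal K_\Delta$ is at least $c\Delta^{1/3}T^{2/3}/\log^4T-CN$.*

*Proof.* The proof of Theorem 1 uses $L$ and $\eta$ only to check that two comparison policies are fair. Without the constraint it applies to any integer $G\ge3$. Take $G=\lceil\log T\rceil+2$, for which $B=\Delta^{1/3}T^{2/3}$. ∎

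### 4.2 Unknown Passive Matrices

**Theorem 3.** *Assume (2). For $T\ge K$,*
$$T^{2/3}/K\le R_T(\mathcal U)\le KT^{2/3}.$$
*The lower bound holds even if only one arm is unknown, all memories are positive, and activation strictly raises the probability of state 1.*

*Proof Sketch.* The two tied policies of Theorem 1 reveal three numbers: $\omega_0(G-1)$, $\omega_0(G)$ and $\omega_1(G)$. An arm has four parameters. We move along a curve that fixes the three numbers and breaks the tie, so the free samples carry no information about which policy is better. The upper bound estimates every belief and then plans. See Appendix E. ∎

The proof also yields two fixed instances such that a learner using only the optimal waiting times has linear regret on one of them. The same mechanism makes Thompson sampling fail in partial monitoring (Lattimore and Szepesvári, 2019).

## 5 Conclusion

When passive rewards are hidden, square-root regret is not attainable uniformly over fair RMAB instances. In the classes $\mathcal K_\Delta$, the fairness window determines the worst-case exponent. With unknown passive dynamics, the exponent is $2/3$ for every window satisfying (2).

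These results are statistical. Exact planning may take time exponential in $N$, and we have not optimized the dependence on $N$ and $k$. We do not determine the rate when (2) fails, or for known passive memories of very different sizes.

## A The Hard Instance

### A.1 Construction

Fix $G\ge3$ and $0<\Delta\le1/4$. In the base instance $\theta^0$, every arm has
$$P^p_{0,1}=(1-\Delta)/4,\qquad P^p_{1,1}=(1+3\Delta)/4,$$
so $w=1/4$. Arm 1, the *target*, has $u_0=1/4$ and $u_1=1/4+\Delta/2$. We omit its index. Set
$$q=\frac{\Delta}{(1-\Delta)(2-\Delta^G)},\qquad h=\frac{\Delta}{1-\Delta}-q,\qquad \mu=q(1-\Delta)u_0\Delta^{G-2},$$
$$\lambda=\frac{u_0}{1-\Delta}+hw-\mu G-qu_0\Delta^{G-1}.$$
Then $q(1-\Delta)\ge\Delta/2$, $\ q\le\Delta$ and $0\le h\le1/6$. Since $G\Delta^{G-2}\le3/4$, the two subtracted terms in $\lambda$ sum to at most $13/256$. Hence $0<\lambda\le3/8$.

Every other arm is a *filler*, with $P^a_{s,1}=P^p_{s,1}+(1-\Delta)\lambda$. All transition probabilities lie in $[3/16,13/16]$, and $\theta^0\in\mathcal K_\Delta$. A *variant* is an instance of $\mathcal U$ that agrees with $\theta^0$ on the fillers.

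### A.2 Cycles and Their Losses

Add a fictitious activation of the target at time $T+1$. Its activations cut $\{1,\dots,T+1\}$ into *cycles*. A cycle has type $(s,l)$ if it follows an observation of state $s$ and ends with the next activation, $l$ steps later. Its *loss* is
$$\Gamma_s(l)=(w+\mu)l+\lambda+h\,(s-\omega_s(l))-\sum_{j=1}^l\omega_s(j).\tag{3}$$
For a variant $\theta$, define $\Gamma^\theta$ by using the beliefs of $\theta$ in (3), keeping the numbers $w,\mu,\lambda,h$ fixed. We call the types $(0,G-1)$, $(0,G)$ and $(1,G)$ *tied*.

**Lemma 2.** *In $\theta^0$, the loss is zero on tied types and positive on all others. It is at most 1 for $l\le G$, and*
$$\Gamma_1(l)\ge\Delta^{2l-1}/11\qquad(1\le l<G).\tag{4}$$

*Proof.* Substituting (1) in (3) gives
$$\Gamma_s(l)=\mu l+qu_s\Delta^{l-1}+\lambda+h(s-w)-\frac{u_s}{1-\Delta}.\tag{5}$$
The choice of $\lambda$ gives $\Gamma_0(G)=0$. The choice of $q$ gives
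$$\Gamma_1(G)-\Gamma_0(G)=\frac{\Delta}{2(1-\Delta)}-q\left(1-\frac{\Delta^G}{2}\right)=0.$$
Thus $\Gamma_s(l)\le qu_s\le1$ for $l\le G$. Next,
$$\Gamma_s(l)-\Gamma_s(l+1)=q(1-\Delta)\left(u_s\Delta^{l-1}-u_0\Delta^{G-2}\right).$$
For $s=0$, this is positive when $l<G-1$, zero when $l=G-1$, and negative when $l\ge G$. For $s=1$, it is positive when $l<G$ and negative when $l\ge G$, because $u_1\Delta<u_0<u_1$. This proves the sign claims.

For $l<G$, the loss $\Gamma_1(l)$ is at least the displayed difference. At $l=1$ this is at least $(\Delta/2)u_0(1-\Delta)\ge3\Delta/32$. For $2\le l<G$ it is at least $(\Delta/2)(u_1-u_0)\Delta^{l-1}=\Delta^{l+1}/4\ge\Delta^{2l-1}/4$. ∎

**Lemma 3.** *Let $J_0=T(Nw+\mu+\lambda k)$. In any variant $\theta$, the expected reward of any policy is*
$$J_0-\mathbb E^\theta\sum_{\text{cycles }(s,l)}\Gamma^\theta_s(l)+O(N).$$

*Proof.* A filler satisfies
$$\mathbb E s^i_{t+1}=(1-\Delta)w+\Delta\,\mathbb E s^i_t+(1-\Delta)\lambda\Pr(i\in A_t).$$
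Sum over $t$ and over fillers. If $n$ is the number of target activations in $\{1,\dots,T\}$, the fillers earn $(N-1)wT+\lambda(kT-\mathbb En)+O(N)$.

Now sum (3) over the $n+1$ cycles. Their lengths sum to $T+1$. The sums of beliefs have total expectation $\mathbb E\sum_{t=1}^{T+1}s^1_t$.

Each activation is chosen before the current state is seen. In expectation, $s-\omega_s(l)$ may therefore be replaced by $s-s'$, where $s'$ is the state that closes the cycle. These terms telescope. The expected total loss is thus
$$(w+\mu)T+\lambda\,\mathbb En-\mathbb E\sum_{t=1}^Ts_t^1+O(1).$$
Combining this with the fillers' reward proves the claim. ∎

### A.3 Two Comparison Policies

For $g\in\{G-1,G\}$, let $\pi_g$ activate the target $g$ steps after seeing state 0 and $G$ steps after seeing state 1. It gives all remaining activations to the fillers in cyclic order. Since $k\le N-1$, no filler is chosen twice in one step. Every cycle except the last is tied, and the last has length at most $G$.

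**Lemma 4.** *Under (2), both policies are fair. In any variant, let $x_g=(1-\omega_1(G))/\omega_0(g)\in[1/9,9]$. The number $n_s$ of cycles of $\pi_g$ that follow state $s$ and end by time $T$ satisfies*
$$\mathbb En_1=\frac{T}{G+gx_g}+O(1),\qquad \mathbb En_0=\frac{T}{g+G/x_g}+O(1).$$

*Proof.* A window contains at least $\lfloor L/G\rfloor\ge\eta$ and at most $\lceil L/(G-1)\rceil$ target activations. By (2), at least $\eta(N-1)$ activations remain. The cyclic order gives each filler at least $\eta$ of them.

We have $gn_0+Gn_1=T+O(G)$. In the sequence of observed target states, the numbers of changes $0\to1$ and $1\to0$ differ by at most one. Hence $\omega_0(g)\,\mathbb En_0=(1-\omega_1(G))\,\mathbb En_1+O(1)$. Solving these two equations gives the claim. ∎

Apply Lemmas 2 and 3 to $\pi_G$ and to an arbitrary learner. The learner's expected total loss $S$ in $\theta^0$ and its regret there satisfy
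$$S\le\mathrm{Reg}^0+CN.\tag{6}$$

## B Proof of Theorem 1

Let $c_0=10^{-3}$ and $\varepsilon=c_0B/(G^2T)$. Since $T\ge\Delta^{-2}$, we have $\varepsilon\le c_0(\Delta/T)^{1/3}\le c_0\Delta$. Obtain $\theta^\pm$ from $\theta^0$ by replacing $u_1$ with $u_1\pm\varepsilon$. Both instances lie in $\mathcal K_\Delta$.

Fix a learner. Let $\mathbb P^0$ and $\mathbb P^\pm$ be the laws of its actions and observations. If $S\ge B$, then (6) proves the theorem. Assume $S<B$.

**Step 1: the instances are hard to distinguish.** Only observations closing a cycle of type $(1,l)$ have different conditional laws. Their means shift by $\pm\varepsilon\Delta^{l-1}$. For means $p,p'\in[0.1,0.9]$, the Bernoulli divergence is at most $12(p-p')^2$. By (4), for every $l$,
$$\Delta^{2(l-1)}\le\Delta^{2(G-1)}+11\,\Gamma_1(l)/\Delta.$$
The chain rule and the definition of $B$ now give
$$\mathrm{KL}(\mathbb P^0\|\mathbb P^\pm)\le12\varepsilon^2\left(T\Delta^{2(G-1)}+\frac{11B}{\Delta}\right)\le\frac{144c_0^2}{G^4}.$$
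By Pinsker's inequality and the triangle inequality,
$$\mathrm{TV}(\mathbb P^+,\mathbb P^-)\le17c_0/G^2.\tag{7}$$

**Step 2: they require different behavior.** By (3), the losses in $\theta^\pm$ are $\Gamma_s(l)\mp\varepsilon s\varphi(l)$, where
$$\varphi(l)=\frac1{1-\Delta}-q\Delta^{l-1}\in[1,4/3].$$
Let $Z=\sum_{\text{cycles }(s,l)}s\varphi(l)$. This is a function of the learner's history, and $0\le Z\le2T$. Since $\Gamma\ge0$, the learner earns at most $J_0\pm\varepsilon\,\mathbb E^\pm Z+CN$ in $\theta^\pm$.

Let $x^+$ be the value of $x_{G-1}$ in $\theta^+$, and let $x$ be the value of $x_G$ in $\theta^-$. Then $x^+\le x$. By Lemmas 3 and 4, up to $O(N)$, the rewards of $\pi_{G-1}$ in $\theta^+$ and of $\pi_G$ in $\theta^-$ are respectively
$$J_0+\frac{\varepsilon\varphi(G)T}{G+(G-1)x^+}\qquad\text{and}\qquad J_0-\frac{\varepsilon\varphi(G)T}{G+Gx}.$$
Moreover,
$$\frac1{G+(G-1)x^+}-\frac1{G+Gx}\ge\frac{x}{G^2(1+x)^2}\ge\frac1{12G^2}.$$
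Adding the two regrets and using (7),
$$\mathrm{Reg}^++\mathrm{Reg}^-\ge\frac{\varepsilon T}{12G^2}-2\varepsilon T\,\mathrm{TV}(\mathbb P^+,\mathbb P^-)-CN\ge\frac{c_0B}{24G^4}-CN.\qquad∎$$

## C Planning Lemmas

In this appendix and the next, every $K$ is polynomial in $N$ and $L$ for fixed $\eta$.

### C.1 Proof of Lemma 1

A *move* transfers a 1 within a column, from a row with sum above $\eta$ to a row that has a 0 there. The result is a calendar. Playing it once carries out the move in $L$ steps, since each intermediate window is a rotation of the old or the new calendar. It suffices to connect any calendar $M$ to any calendar $M'$ in at most $3kL$ moves, and then pad by repetition.

The *distance* is the number of positions where $M$ has 1 and $M'$ has 0. It is at most $kL$. Suppose a row with sum above $\eta$ contains such a position. Column sums agree, so that 1 can be moved to a position where $M'$ has 1. We call this a *good move*. It lowers the distance by one.

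Suppose $M\ne M'$ and there is no good move. Then each row of $M$ with sum above $\eta$ is contained in the corresponding row of $M'$. So every row sum of $M$ is at most that of $M'$. The totals agree, so all row sums agree, and rows with sum above $\eta$ are identical in $M$ and $M'$.

Since $kL>\eta N$, some row $i$ has sum above $\eta$. Choose a row $j$ on which the calendars differ. It has sum $\eta$, so some column $z$ has $M_{iz}=1$ and $M_{jz}=0$. Make three moves.

1. Transfer this 1 from row $i$ to row $j$. The distance rises by at most one.
2. Row $j$ now has sum $\eta+1$, and it has a 1 absent from $M'$ in a column other than $z$. Make a good move there. The recipient is not $i$, because row $i$ agrees with $M'$ outside column $z$.
3. The sum of row $i$ now differs from its sum in $M'$. By the argument above, another good move exists. Make it.

Thus at most three moves lower the distance by at least one. ∎

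### C.2 Splitting the Regret

The *shortfall* of a stretch of $n$ steps starting in state $x$ is $V_n(x)$ minus the sum of $r(X_{t-1})$ over the stretch.

**Lemma 5.** *In any instance of $\mathcal U$, flipping one stored observation in $x$ changes $V_n(x)$ by at most 4. If the steps $L+1,\dots,T$ of a fair learner are cut into $m\ge1$ stretches, possibly at random times, its regret is at most $Km$ plus the expected total shortfall.*

*Proof.* We show by induction on $n$ that the change is at most $5(0.8)^l$ when the flipped arm has age $l$. The two states allow the same actions, and the two beliefs differ by at most $0.8^l$. If the arm is passive, the total difference is at most $0.8^l+5(0.8)^{l+1}$. If it is active, couple the new observations to differ with probability at most $0.8^l$. The total difference is then at most $0.8^l+4(0.8)^l$. Both bounds equal $5(0.8)^l$.

Steering now gives $|V_n(x)-V_n(x')|\le3NkL^2+4N$ for all states $x,x'$. The best fair reward is at most $NL+\max_xV_{T-L}(x)$, and $n\mapsto\max_xV_n(x)$ is subadditive. So, on every sample path, the best fair reward is at most $Km$ plus the sum of the values $V_n(x)$ of the stretches. Finally, $r(X_{t-1})$ is the conditional mean of the reward at step $t$. ∎

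### C.3 Planning with Estimates

The following is a form of the simulation lemma of Kearns and Singh (2002). Fix a starting state $x$, a horizon $n$ and an estimated instance in $\mathcal U$. Let $\pi^*$ and $\hat\pi$ be optimal for the true and the estimated instance, respectively. Let $J_n(\pi)$ be the true expected reward of $\pi$. Let $b^i_t$ be the true belief of arm $i$ at step $t$ minus its estimated belief.

**Lemma 6.** *There are terms $e_t=\sum_ib^i_t+e_t'$ with $|e'_t|\le4\sum_{i\in A_t}|b^i_t|$ such that, with expectations taken in the true instance,*
$$V_n(x)-J_n(\hat\pi)\le\mathbb E^{\pi^*}\sum_te_t-\mathbb E^{\hat\pi}\sum_te_t.$$
*In particular, if all beliefs at ages up to $L-\eta+1$ have error at most $\delta$, the left side is at most $10Nn\delta$.*

*Proof.* Let $\hat V$ be the optimal value in the estimated instance, and number the steps $1,\dots,n$. Define $e'_t$ as the true conditional mean of $\hat V_{n-t}(X_t)$ given $(X_{t-1},A_t)$, minus the estimated conditional mean. The next calendar is determined by the action. Changing the law of one new observation at a time, Lemma 5 gives the bound on $e'_t$.

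Sum the Bellman inequalities for $\hat V$ along a policy $\pi$. This gives $J_n(\pi)-\hat V_n(x)\le\mathbb E^\pi\sum_te_t$, with equality for $\hat\pi$. Subtract the two cases. ∎

We also use a sampling bound. Schedule in advance $m$ disjoint pairs of successive activations of an arm, each pair $l$ steps apart. Estimate $\omega_s(l)$ by the average second observation among pairs that begin with $s$, using $1/2$ if there are none.

Each pair begins with $s$ with conditional probability at least $0.1$. By Chernoff's bound, at least $m/20$ pairs do so, except with probability $e^{-cm}$. Azuma's inequality for the centered second observations then gives
$$\Pr\left(|\hat\omega_s(l)-\omega_s(l)|>y\right)\le3e^{-cmy^2}\qquad(0<y\le1).\tag{8}$$

## D Proof of Theorem 2

Write $\delta_i=\max_s|u^i_s-\hat u^i_s|$. Because the passive matrices are known, an arm at age $l$ after state $s$ has belief error
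$$b^i_t=(u^i_s-\hat u^i_s)\,\Delta_i^{\,l-1}.\tag{9}$$

### D.1 Part 1

Play any calendar once. At times $t=L,2L,4L,\dots$, estimate the active matrices and follow an optimal plan until time $\min\{2t,T\}$.

To estimate $u^i_s$, take all observations $s'$ of arm $i$ so far that were made at an age $l\le G$ after state $s$. Average the quantities $(s'-w_i)/\Delta_i^{l-1}$, using 0 if there are none. Clip $w_i+\hat u^i_s$ to $[0.1,0.9]$. Each quantity has conditional mean $u^i_s$ and conditional variance at most $\Delta^{-2(G-1)}$. Their centered sum is a martingale, so its expected absolute value is at most $\Delta^{-(G-1)}\sqrt t$.

To count the samples, group the gaps between activations of arm $i$ into successive blocks of $\eta$. By fairness, each block lasts at most $L$ steps. It therefore contains a gap of length at most $G$, and at least $\lfloor t/L\rfloor$ blocks are complete by time $t$.

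In each block after the first, all $\eta$ gaps begin with state $s$ with conditional probability at least $10^{-\eta}$. Such a block supplies a sample. By Chernoff's bound, there are at least $t/K$ samples except with probability $Ke^{-t/K}$. Since $\delta_i\le1$,
$$\mathbb E\max_i\delta_i\le K\Delta^{-(G-1)}/\sqrt t.$$
By Lemma 6, the stretch starting at time $t$ has expected shortfall at most $K\Delta^{-(G-1)}\sqrt t$. Sum over the doubling times and apply Lemma 5. ∎

### D.2 Part 2

**Step 1: a linear approximation.** Let $\nu(t)$ be the row sums of the calendar after step $t$. Put $\ell(\nu)=\max_{\mathcal N}f-f(\nu)\in[0,2k]$. The memory bounds imply
$$|\omega^i_s(l)-w_i-u^i_0\mathbf 1\{l=1\}|\le\Lambda.$$
In a stretch of $n$ steps, the number $n_i$ of activations of arm $i$ satisfies
$$\Big|n_i-\frac1L\sum_t\nu_i(t)\Big|\le L.\tag{10}$$
Hence, on every path, $\sum_tr(X_{t-1})$ is within $K(\Lambda n+1)$ of $\sum_tf(\nu(t))$. One can steer to the calendar of a maximizer of $f$ and repeat it, so $V_n(x)$ is within $K(\Lambda n+1)$ of $n\max f$. On every path, therefore,
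$$\Big|\text{shortfall}-\sum_t\ell(\nu(t))\Big|\le K(\Lambda n+1).\tag{11}$$

**Step 2: elimination.** Define
$$d_i=\min\{\ell(\nu):\nu\in\mathcal N,\ \nu_i\ge2\}.$$
The set is nonempty because $\eta N<kL<NL$. In particular, every arm is estimated in phase 0.

By (8), with $C$ large enough, every estimate completed in a phase $j$ has error at most $\kappa\gamma_j/(16k)$, except on an event of total probability $K/T$. That event adds at most $K$ to the regret. We work outside it.

An arm not sampled in phase $j$ has $\nu_i=1$ throughout $\mathcal N_j$. Its estimate cancels in comparisons within $\mathcal N_j$. Differences of $\hat f$ on $\mathcal N_j$ thus have error at most $\gamma_j/8$. By induction:

- a maximizer of $f$ is never removed;
- every $\nu\in\mathcal N_j$ has $\ell(\nu)\le\gamma_j$;
- every $\nu$ removed in phase $j$ has $\ell(\nu)>\gamma_j/8$.

All phases have $\gamma_j>\Lambda/2$, and there are at most $K\log T$ of them. By (11), the elimination stage, including steering, has shortfall at most
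$$K\sum_{j\le j^*}(1+m_j\gamma_j)\le\frac{K\log T}{\kappa^2\Lambda}.\tag{12}$$
This also holds if the horizon ends during that stage.

Suppose the stage finishes, and arm $i$ was last sampled in phase $j$. If $j<j^*$, every vector with $\nu_i\ge2$ has been removed by the end of phase $j$, so $d_i>\gamma_j/8$. If $j=j^*$, then $\gamma_j\le\Lambda$. In either case,
$$\delta_i\le\kappa(d_i+\Lambda).\tag{13}$$

**Step 3: errors that affect all policies equally cancel.** Condition on the history at the start of the final stretch, which has length $n$. Let $Y_i$ count its steps with $\nu_i(t)\ge2$. Arm $i$ is activated at age 1 at most $Y_i$ times. Since $1\le\nu_i(t)\le L$, equation (10) gives $|n_i-n/L|\le Y_i+L$.

Consider the contribution of arm $i$ to $\sum_te_t$ in Lemma 6. By (9), steps at age at least 2 contribute at most $5\delta_i\Lambda n$ in absolute value. At age 1, the terms $e_t'$ contribute at most $4\delta_iY_i$.

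What remains, up to two boundary terms, is the sum of $u^i_s-\hat u^i_s$ over activations, where $s$ is the state observed. Put
$$\xi_i=w_i(u^i_1-\hat u^i_1)+(1-w_i)(u^i_0-\hat u^i_0),\qquad|\xi_i|\le\delta_i.$$
For an activation at age at least 2, the belief is within $\Lambda$ of $w_i$. The summand then has conditional mean within $2\delta_i\Lambda$ of $\xi_i$. For an activation at age 1, its conditional mean is within $2\delta_i$ of $\xi_i$. Hence, for every fair policy $\pi$,
$$\Big|\mathbb E^\pi\sum_te_t-\frac nL\sum_i\xi_i\Big|\le K\sum_i\delta_i\left(\Lambda n+1+\mathbb E^\pi Y_i\right).$$
The term $(n/L)\sum_i\xi_i$ does not depend on $\pi$. By Lemma 6, the expected shortfall $Q=V_n(x)-J_n(\hat\pi)$ satisfies
$$Q\le K\sum_i\delta_i\left(\Lambda n+1+\mathbb E^{\pi^*}Y_i+\mathbb E^{\hat\pi}Y_i\right).\tag{14}$$

**Step 4: choosing $\kappa$.** By definition, $d_iY_i\le\sum_t\ell(\nu(t))$. With (11) and $Y_i\le n$, this gives
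$$(d_i+\Lambda)\,\mathbb E^\pi Y_i\le V_n(x)-J_n(\pi)+K(\Lambda n+1).$$
Insert this and (13) in (14), using $d_i+\Lambda\le2k+1$. We obtain
$$Q\le K_0\,\kappa\,(Q+\Lambda n+1)$$
for some $K_0\ge1$ depending only on $(N,k,L,\eta)$.

Choose $\kappa=(\Lambda^2T)^{-1/3}/(2K_0)$. Since $\Lambda^2T\ge1$, we have $K_0\kappa\le1/2$, and so $Q\le\Lambda^{1/3}T^{2/3}+1$. The bound (12) becomes $K\Lambda^{1/3}T^{2/3}\log T$. Lemma 5 completes the regret bound. The algorithm takes only allowed actions, so it is fair. ∎

## E Proof of Theorem 3

### E.1 Lower Bound

Take $\theta^0$ with $\Delta=1/4$. Put
$$D=\omega_0(G-1)-\omega_0(G)>0,\qquad D'=\omega_1(G)-\omega_0(G)>0.$$
For $y$ near $1/4$, define
$$\omega^y_0(l)=\omega_0(G)+D\,\frac{y^{l-G+1}-y}{1-y},\qquad \omega^y_1(l)=\omega^y_0(l)+D'y^{l-G}.$$
These have the form (1) with passive memory $y$. The associated matrices depend smoothly on $y$ and equal those of the target at $y=1/4$. For nearby $y$, they define a variant $\theta(y)$ with positive memories and strictly helpful activations. **The beliefs at the three tied types do not depend on $y$.**

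For $l<G$,
$$\omega_0^y(l)=\omega_0(G)+D\sum_{j=0}^{G-1-l}y^{-j}.$$
Since $G\ge3$, both of the numbers
$$a_s=-\frac{d}{dy}\sum_{l=1}^G\omega^y_s(l)\Big|_{y=1/4}\qquad(s=0,1)$$
are positive. Let $\theta^\pm=\theta(1/4\mp\varepsilon)$, with $\varepsilon$ small in terms of $G$.

By (3), a tied cycle following state $s$ has loss within $K\varepsilon^2$ of $\mp\varepsilon a_s$ in $\theta^\pm$. For the other types, Lemma 2 and (5) give $\Gamma_s(l)\ge l/K$. Every belief changes by at most $K\varepsilon$, uniformly in $l$. Their losses thus change by at most $K\varepsilon l$ and remain nonnegative.

Let $Z=\sum_{\text{tied cycles }(s,l)}a_s\in[0,KT]$. By Lemma 3, any learner earns at most
$$J_0\pm\varepsilon\,\mathbb E^\pm Z+K(\varepsilon^2T+1)$$
in $\theta^\pm$. The reward of each $\pi_g$ is within $K(\varepsilon^2T+1)$ of $J_0\pm\varepsilon\,\mathbb E^{\pi_g}Z$. The law of $Z$ under $\pi_g$ is the same in all three instances.

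Both rates in Lemma 4 strictly increase when $g$ changes from $G$ to $G-1$. For $n_1$, this follows from $x_{G-1}\le x_G$. For $n_0$, the denominator changes by
$$-1+\frac{GD}{1-\omega_1(G)}\le-1+\frac{3/16}{1/2}<0.$$
Hence $\mathbb E^{\pi_{G-1}}Z-\mathbb E^{\pi_G}Z\ge T/K-K$. Compare the learner with $\pi_{G-1}$ in $\theta^+$ and with $\pi_G$ in $\theta^-$:
$$\mathrm{Reg}^++\mathrm{Reg}^-\ge\varepsilon T\left(\frac1K-K\,\mathrm{TV}(\mathbb P^+,\mathbb P^-)-K\varepsilon\right)-K.\tag{15}$$

Only observations that close untied cycles distinguish the instances. Each contributes at most $K\varepsilon^2$ to the divergence and at least $1/K$ to the loss in $\theta^0$. Therefore $\mathrm{KL}(\mathbb P^0\|\mathbb P^\pm)\le K\varepsilon^2S$.

If $S\ge T^{2/3}$, then (6) proves the lower bound. Otherwise take $\varepsilon=\varepsilon_0T^{-1/3}$. Pinsker's inequality gives $\mathrm{TV}(\mathbb P^+,\mathbb P^-)\le K\varepsilon_0$. For a small enough $\varepsilon_0$ independent of $T$, the right side of (15) is at least $T^{2/3}/K-K$. ∎

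If every cycle that a learner completes by time $T$ is tied, then $\mathbb P^+=\mathbb P^-$. A small fixed $\varepsilon$ in (15) then gives the linear regret mentioned in Section 4.2.

### E.2 Upper Bound

For every arm $i$ and every $l\le L-\eta+1$, some calendar, when repeated, gives arm $i$ a gap of exactly $l$. To construct it, index the columns modulo $L$. Give arm $i$ the columns $\{0,l,l+1,\dots,l+\eta-2\}$ if $\eta\ge2$, and $\{0,l\}$ if $\eta=1$.

This uses $\eta$ or $\eta+1$ places, leaving at least $\eta(N-1)$. Fill them, column by column, with the other arms in cyclic order. Each receives at least $\eta$ places, and none appears twice in a column because $k\le N-1$.

Play any calendar once. Then, for each $(i,l)$, steer to the calendar just constructed and collect $m=\lceil T^{2/3}\rceil$ disjoint pairs at gap $l$. This takes at most $Km$ steps in total. By (8), the largest error among the estimates of $\omega^i_s(l)$ has expectation at most $K/\sqrt m$.

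If time remains, choose an instance of the compact set $\mathcal U$ that minimizes the largest deviation from these estimates. Its largest belief error at these ages is at most twice the largest estimation error. Plan with it for the remaining steps. By Lemmas 5 and 6, the regret is at most $Km+KT/\sqrt m\le KT^{2/3}$. ∎
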